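# The Price of Stability in Pseudo-Outcome Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on counterfactual risk are commonly learned by regressing estimated pseudo-outcomes on features. The model-free guarantee for this procedure assumes that the second-stage regression is $L_2(\mathbb P)$-stable, a condition that holds for linear smoothers and is usually regarded as mild. This paper asks how accurate a stable estimator can be. In the worst case, stability costs a square root: over $M$ candidate regression functions, the optimal rate changes from $(\log M/n)^{1/2}$ to $(\log M/n)^{1/4}$. We establish three results. First, we construct stable nonlinear estimators for general classes, with a rate that solves the entropy equation $H(\rho)=n\rho^4$ in place of the classical $H(\rho)=n\rho^2$. Second, we prove lower bounds for all stable estimators, which determine the optimal exponents for finite, sparse, $\ell_1$-bounded and monotone classes. Third, we show that stability at a single distribution rules out adaptation to unknown smoothness.

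## 1 Introduction

Risk assessments are trained on outcomes that past decisions allowed us to observe, and those decisions may have been confounded. Rambachan, Coston and Kennedy (2022), henceforth RCK, bound the effect of such confounding through their mean outcome sensitivity model (MOSM). They estimate the resulting bounds on individual risk with a DR-Learner, which builds pseudo-outcomes on one sample and regresses them on features in another. The user chooses this second-stage regression, and the guarantee asks only that it be *$L_2(\mathbb P)$-stable*.

RCK verify stability for linear smoothers, whose weights do not depend on the responses. They describe the condition as mild and suggest applying their guarantee under smoothness or sparsity. However, the methods that discover such structure are nonlinear: the lasso, trees, shape-constrained fits, and anything tuned by cross-validation. We therefore ask for the best convergence rate that any stable estimator can achieve.

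### 1.1 Setting and background

Let $X$ be features, $D$ a binary decision and $Y$ a binary outcome. Write $\pi_1(x)=1-\pi_0(x)=\mathbb P(D=1\mid X=x)$ and $\mu_1(x)=\mathbb E[Y\mid D=1,X=x]$. Under the MOSM with upper bounding function $\overline\delta$, the sharp upper bound on counterfactual risk is $m=\mu_1+\pi_0\overline\delta$. It is the regression function of the pseudo-outcome

$$f=\mu_1(X)+\frac{D}{\pi_1(X)}\{Y-\mu_1(X)\}+\overline\delta(X)(1-D).\tag{1}$$

Let $\hat f$ be an estimate of $f$ from an independent sample, with conditional bias $\hat b(x)=\mathbb E[\hat f-f\mid X=x,\hat f]$. Let $T[g]$ be the second-stage fit to responses $g$, and let $R_n^2=\mathbb E\|T[f]-m\|^2$ be the oracle risk. Stability (RCK, Assumption B.1) requires

$$\|T[\hat f]-T[f]-T[\hat b]\|=o_{\mathbb P}(R_n)\quad\text{whenever }\hat f\text{ is consistent for }f.\tag{2}$$

It implies that the DR-Learner's error exceeds the oracle's by at most the smoothed bias $\|T[\hat b]\|$ and a negligible term.

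### 1.2 Contributions

Our first result is constructive. For any dictionary of $M$ bounded functions, we give an estimator for which both the risk and the left side of (2) are of order $(\log M/n)^{1/4}$, plus the approximation error (Section 3). Slight oversmoothing makes it stable. It needs no knowledge of the feature distribution, and it is consistent in sparse models where no linear smoother is.

Our second result is a lower bound for every stable estimator (Section 4). We obtain the following $L_2$ rates, with logarithms suppressed after the first row.

| Class of regression functions | Unrestricted estimators | Stable estimators |
|---|---|---|
| $M\ge n$ functions, worst case | $(\log M/n)^{1/2}$ | $(\log M/n)^{1/4}$ |
| $s$-sparse linear, $s\le n^{1/3}$ | $(s/n)^{1/2}$ | $(s/n)^{1/4}$ |
| $\ell_1$-bounded linear | $n^{-1/4}$ | $n^{-1/6}$ |
| Monotone | $n^{-1/3}$ | $n^{-1/4}$ |
| A single jump | $n^{-1/2}$ | $n^{-1/4}$ |

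Our third result concerns adaptation (Section 5). An estimator that is rate-optimal on a Hölder ball, and stable at its center, converges no faster at the center than on the whole ball.

It follows that the lasso, isotonic regression, trees and cross-validated smoothers are not stable whenever they attain the unrestricted or adaptive rates.

### 1.3 Related work

Condition (2) is the integrated version of the pointwise condition of Kennedy (2023), which is used, for example, by Bearth and Lechner (2024) and Zhang, Doss and Huling (2026). The verifications we know of all concern linear smoothers, and we know of no earlier lower bound for stable estimators. Foster and Syrgkanis (2023) and Yang, Kuchibhotla and Tchetgen Tchetgen (2024) avoid the condition, and obtain bounds in terms of unsmoothed nuisance errors. Chakraborty, Luo and Barber (2026) study the minimax cost of algorithmic stability, which limits the influence of one observation and is a different constraint.

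Gaps between linear and nonlinear rates are classical (Donoho and Johnstone, 1998). Since approximately additive maps on a Banach space are close to additive maps (Hyers, 1941), one might expect stable estimators to have the linear rates. This is true for monotone functions and false for sparse ones.

Our construction uses the $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012) and Lecué and Rigollet (2014). The new step is to apply it, at high temperature, to arbitrarily long clipped sums of dictionary elements. Our lower bounds use the Cramér–Rao inequality, as do the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). Those bounds concern moments, whereas (2) holds only in probability and allows $T[\hat b]$ to be discontinuous in $\hat b$. We bridge this gap with the Gaussian embedding of Schoenberg (1938).

## 2 The stability condition

RCK state their condition for a generic observation $V$ containing $X$ and a generic estimate $\hat f(V)$. We take $V_1,\dots,V_n$ to be i.i.d. copies of $V=(X,W,U,U')$, whose components are independent. The variable $W$ generates the pseudo-outcome. The variables $U,U'$ are uniform on $[0,1]$ and allow a perturbed pseudo-outcome to carry extra noise.

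A *response* is a measurable function $g(V)$ with $|g|\le K$, for a fixed constant $K$. An *estimator* $T$ is any measurable map from $(X_i,g(V_i))_{i\le n}$ to a function $T[g]\in L_2(\mathbb P)$, defined for all real inputs $g(V_i)$.

**Notation:** We write $\mathbb E_n$ for the sample average, $\|\cdot\|$ for the $L_2(\mathbb P)$ norm, and $a_n\gtrsim b_n$ for $\liminf a_n/b_n>0$. Let

$$\bar g(x)=\mathbb E[g\mid X=x],\qquad d(g,h)^2=\sup_x\mathbb E[(g-h)^2\mid X=x].$$

**Assumption 2.1 (Model).** The class $\mathcal M$ consists of measurable functions $m\colon\mathcal X\to[1/4,3/4]$. Each has a pseudo-outcome $f_m(X,W)$, with $\bar f_m=m$, $|f_m|\le K-2$ and $d(f_m,f_{m'})^2\le K^2\|m-m'\|_\infty$.

We maintain this assumption throughout. Everything except $K$ may depend on $n$, unless we say that the model is fixed. Write $R_n(m)^2=\mathbb E\|T[f_m]-m\|^2$.

**Example (MOSM bounds).** Fix $\pi_1$ bounded away from zero and $|\overline\delta|\le1/4$, and let $W=(W_1,W_2)$ be uniform on $[0,1]^2$. Given $m$, set $\mu_1=m-\pi_0\overline\delta$, $D=1\{W_1\le\pi_1(X)\}$ and $Y=D\,1\{W_2\le\mu_1(X)\}$. Changing $m(x)$ by $\Delta$ changes $\mu_1(x)$ by $\Delta$ and flips $Y$ with probability at most $|\Delta|$. Hence (1) satisfies Assumption 2.1 for a large enough $K$. ▲

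**Definition 2.1.** An estimator is *stable over $\mathcal M$* if, for all sequences $m_n\in\mathcal M$ and responses $g_n$ with $d(g_n,f_{m_n})\to0$,

$$\|T[g_n]-T[f_{m_n}]-T[\bar g_n-m_n]\|=o_{\mathbb P}(R_n(m_n)).$$

In a fixed model, it is *stable at $m$* if it is stable over $\{m\}$.

Convergence in $d$ implies convergence in $L_2(\mathbb P)$ and in the weighted distance of RCK's Proposition B.1. Our lower bounds therefore apply to those distances too. Our upper bounds are uniform over responses, so they hold for every distance and for independently estimated $\hat f$.

Stability is governed by the quantity

$$\operatorname{err}(g,m)=\|T[g]-m-T[\bar g-m]\|.$$

**Lemma 2.1.**

i. *If $T$ is stable over $\mathcal M$, there is an $N$ such that $\mathbb P\{\operatorname{err}(g,m)>11R_n(m)\}\le1/50$ whenever $n\ge N$, $m\in\mathcal M$ and $d(g,f_m)\le1/N$.*

ii. *Suppose $T[0]=0$ and $\mathbb E\operatorname{err}(g,m)^2=O(\rho_n^2)$ uniformly over responses $g$ and $m\in\mathcal M$. If $r_n\le1$ and $r_n/\rho_n\to\infty$, then $(1-r_n)T$ is stable over $\mathcal M$ and has $\sup_mR_n(m)=O(r_n)$.*

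We call a rate $\rho_n$ *attainable* if, for every such $r_n$, some stable estimator has $\sup_mR_n(m)=O(r_n)$. The arbitrarily slow factor $r_n/\rho_n$ enters because (2) compares an estimator's departure from additivity with its own risk.

## 3 Stable estimators for general classes

### 3.1 Aggregating clipped sums

We want an estimator whose output shifts by approximately $a$ when a dictionary element $a$ is added to its input. We therefore aggregate over a set of candidates that is nearly closed under such shifts. We describe the estimator for inputs bounded by one. The general case follows on rescaling by $K+1$.

Let $\mathcal G$ be a dictionary of $M$ functions bounded by one. Treat its elements and their negatives as $2M$ distinct letters. To each finite word $w$, attach a function $u_w$ and a prior weight:

$$u_\emptyset=0,\qquad u_{wa}=\max\{-4,\min\{4,u_w+a\}\},\qquad \nu(w)=\tfrac12(4M)^{-|w|}.$$

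The weights sum to one. For a distribution $Q$ on words, let $u_Q=\sum_wQ(w)u_w$. With $\tau=(n\log4M)^{-1/2}$, set $T[g]=u_{\hat Q}$, where $\hat Q$ minimizes

$$\tfrac14\mathbb E_n(g-u_Q)^2+\tfrac34\sum_wQ(w)\,\mathbb E_n(g-u_w)^2+\tau\,\mathrm{KL}(Q\|\nu).\tag{3}$$

The first two terms are convex and continuous in total variation. The last is strictly convex with compact sublevel sets. Thus $\hat Q$ exists and is unique.

### 3.2 Convergence rate

**Theorem 1.** *The estimator (3) satisfies $T[0]=0$. For every distribution of $V$, and all $g$ and $m$ with $|g|\le1$ and $|\bar g-m|\le1$,*

$$\{\mathbb E\operatorname{err}(g,m)^2\}^{1/2}\le104\Big(\frac{\log4M}{n}\Big)^{1/4}+5\min_{a\in\mathcal G}\|m-a\|.$$

The bias $\bar g-m$ is arbitrary here. It need not be small or related to the dictionary.

Let $H(\rho)$ be the logarithm of the size of a smallest $\rho$-net of $\mathcal M$ in $L_2(\mathbb P)$. Taking such a net as the dictionary and applying Lemma 2.1(ii) gives the following.

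**Corollary 1.** *A rate $\rho_n\to0$ is attainable whenever $1+H(\rho_n)=O(n\rho_n^4)$.*

Without stability, the corresponding equation is $H(\rho)=n\rho^2$ (Yang and Barron, 1999). Soft-thresholding orthonormal coefficients at level $\lambda$ gives a heuristic for the fourth power. On an $s$-sparse signal, thresholding departs from additivity by about $\lambda\sqrt s$. A bias of norm one can lift $\lambda^{-2}$ coefficients over the threshold, which admits noise of norm $1/(\lambda\sqrt n)$. The two effects balance at an error of $(s/n)^{1/4}$.

## 4 Lower bounds for stable estimators

### 4.1 A general bound

The lower bounds use a class containing many small features, only a few of which are present at once. A bias may contain all of them. Stability forces the estimator to track each feature of that bias, and hence to absorb noise from each.

**Definition 4.1.** A *hard family* consists, for each $n$, of orthogonal functions $\psi_1,\dots,\psi_k$ of common norm $\lambda>0$, divided into $B$ blocks of size $s$. Writing $\psi_t=\sum_jt_j\psi_j$, we require:

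a. $n\lambda^2\le B$;

b. $\sup_x\sum_j\psi_j(x)^2=O(k\lambda^2)$ and $k\log(2k)=o(n)$;

c. $\mathbb P\{\max_{i\le n}|\psi_t(X_i)|>1/2\}\to0$ when $t$ is uniform on $[-1,1]^k$ and independent of the sample.

The *size* of the family is $\rho_n=\lambda\sqrt s$. A *pattern* is a vector $\sigma\in\{-1,0,1\}^k$ whose support is one block, so that $\|\psi_\sigma\|=\rho_n$.

**Theorem 2.** *Fix a hard family of size $\rho_n$.*

i. *Let $m_0\in\mathcal M$. Suppose that, for each $\eta\in\{1,\frac12,\frac13,\dots\}$ and all large $n$, every pattern satisfies $\eta\psi_\sigma=m-m'$ for some $m,m'\in\mathcal M$ within $\eta$ of $m_0$ in supremum norm. Then every estimator that is stable over $\mathcal M$ has $\sup_mR_n(m)\gtrsim\rho_n$.*

ii. *Suppose the model is fixed, $\mathcal M$ is convex and closed in supremum norm, and every pattern satisfies $\psi_\sigma\in\mathcal M-\mathcal M$. If $T$ is stable at each $m\in\mathcal M$, and $R_n(m)=O(r_n)$ for each $m\in\mathcal M$, then $r_n\gtrsim\rho_n$.*

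Part (ii) assumes no uniformity in $m$, either of stability or of risk.

### 4.2 Optimal rates

Each corollary below holds for any pseudo-outcomes satisfying Assumption 2.1, including those of the MOSM.

**Corollary 2 (Finite classes).** *Let $X$ be uniform on $[0,1)$, $M\ge n$ and $\log M=o(n/\log^2n)$. The rate $(\log M/n)^{1/4}$ is attainable for every class of at most $M$ functions. For some such class, every stable estimator has $\sup_mR_n(m)\gtrsim(\log M/n)^{1/4}$.*

**Corollary 3 (High-dimensional linear models).** *Let $\phi_1,\dots,\phi_p$ be orthonormal and bounded by a constant $\kappa$, with $n\le p\le n^{O(1)}$. Consider the functions $\frac12+\sum_j\alpha_j\phi_j$ with $\|\alpha\|_1\le1/(4\kappa)$.*

i. *Over those with at most $s$ nonzero coefficients, where $1\le s\le n^{1/3}$, the rate $(s\log n/n)^{1/4}$ is attainable. Every stable estimator has $\sup_mR_n(m)\gtrsim\{s/(n\log n)\}^{1/4}$.*

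ii. *Over all of them, the rate $(\log n/n)^{1/6}$ is attainable. Every stable estimator has $\sup_mR_n(m)\gtrsim n^{-1/6}(\log n)^{-1/4}$.*

No linear smoother is uniformly consistent here when $p\ge2n+2$, even for $s=1$. Given the features, its output and the constants lie in a space of dimension at most $n+1$. The average squared distance of the $\phi_j$ from that space is at least $1/2$.

**Corollary 4 (Monotone functions).** *Let $X$ be uniform on $[0,1)$, and consider a fixed model in which $\mathcal M$ consists of all nondecreasing functions into $[1/4,3/4]$. The rate $n^{-1/4}$ is attainable. If $T$ is stable at each $m\in\mathcal M$ and $R_n(m)=O(r_n)$ for each, then $r_n\gtrsim n^{-1/4}$.*

*Moreover, any estimator that is stable over the single jumps $\frac12+h1\{x\ge z\}$, with $h\in[0,1/4]$ and $z\in[0,1]$, has $\sup_mR_n(m)\gtrsim n^{-1/4}$ over that subclass.*

Thus a two-parameter family already forces the rate of a histogram with $\sqrt n$ bins.

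These bounds concern the stability condition, which ranges over all nearby responses. The responses in our proofs add bounded noise to a pseudo-outcome and do not come from plug-in nuisance estimates. A DR-Learner with an unstable second stage may still perform well, but a different argument is needed to show it.

## 5 Stability and adaptation

Let $X$ be uniform on $[0,1]^p$ with $p$ fixed. Let $\Sigma^\beta$ be a $\beta$-Hölder ball of positive radius centered at zero.

**Theorem 3.** *Consider a fixed model with $m_0+\Sigma^\beta\subseteq\mathcal M$, and suppose $T$ is stable at $m_0$. Suppose also that $\sup_{m\in m_0+\Sigma^\beta}R_n(m)=O(r_n)$, where $n^{-\beta/(2\beta+p)}\le r_n=o(n^{-\beta/(2\beta+2p)})$. Then*

$$R_n(m_0)^2\gtrsim r_n^{-p/\beta}/n.$$

The right side is the variance of a kernel smoother whose worst-case bias is $r_n$. At the minimax rate, the theorem gives $R_n(m_0)\gtrsim n^{-\beta/(2\beta+p)}$, even if $m_0$ is constant. No estimator that is stable at $m_0$ can therefore be rate-optimal around $m_0$ for two different smoothness levels, even up to logarithmic factors.

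## 6 Conclusion

This paper determined the worst-case statistical cost of $L_2(\mathbb P)$-stability. The condition admits nonlinear estimators that are far better than any linear smoother. It nevertheless halves the exponent for finite and sparse classes, and it excludes adaptation to smoothness.

Our estimator (3) is not computationally practical. We leave open an efficient construction for general dictionaries, the removal of the slowly diverging factor in Lemma 2.1(ii), and the optimal rates under pointwise stability.

## References

Bearth, N., and M. Lechner. 2024. "Causal Machine Learning for Moderation Effects." arXiv:2401.08290.

Chakraborty, A., Y. Luo, and R. F. Barber. 2026. "Stability and Accuracy Trade-offs in Statistical Estimation." arXiv:2601.11701.

Dai, D., P. Rigollet, and T. Zhang. 2012. "Deviation Optimal Learning Using Greedy Q-Aggregation." *Annals of Statistics*, 40(3).

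Derumigny, A., and J. Schmidt-Hieber. 2023. "On Lower Bounds for the Bias-Variance Trade-off." *Annals of Statistics*, 51(4).

Donoho, D. L., and I. M. Johnstone. 1998. "Minimax Estimation via Wavelet Shrinkage." *Annals of Statistics*, 26(3).

Foster, D. J., and V. Syrgkanis. 2023. "Orthogonal Statistical Learning." *Annals of Statistics*, 51(3).

Hyers, D. H. 1941. "On the Stability of the Linear Functional Equation." *Proceedings of the National Academy of Sciences*, 27(4).

Kennedy, E. H. 2023. "Towards Optimal Doubly Robust Estimation of Heterogeneous Causal Effects." *Electronic Journal of Statistics*, 17(2).

Lecué, G., and P. Rigollet. 2014. "Optimal Learning with Q-Aggregation." *Annals of Statistics*, 42(1).

Low, M. G. 1995. "Bias-Variance Tradeoffs in Functional Estimation Problems." *Annals of Statistics*, 23(3).

Rambachan, A., A. Coston, and E. H. Kennedy. 2022. "Counterfactual Risk Assessments under Unmeasured Confounding." Version of August 22. Later revised as "Robust Design and Evaluation of Predictive Algorithms under Unobserved Confounding," arXiv:2212.09844.

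Schoenberg, I. J. 1938. "Metric Spaces and Positive Definite Functions." *Transactions of the American Mathematical Society*, 44(3).

Tropp, J. A. 2012. "User-Friendly Tail Bounds for Sums of Random Matrices." *Foundations of Computational Mathematics*, 12(4).

Yang, Y., and A. Barron. 1999. "Information-Theoretic Determination of Minimax Rates of Convergence." *Annals of Statistics*, 27(5).

Yang, Y., A. K. Kuchibhotla, and E. J. Tchetgen Tchetgen. 2024. "Forster-Warmuth Counterfactual Regression: A Unified Learning Approach." arXiv:2307.16798.

Zhang, R., C. R. Doss, and J. D. Huling. 2026. "Estimation of Heterogeneous Principal Effects under Principal Ignorability." arXiv:2603.08963.

## A Omitted Proofs

### A.1 Section 2: the stability condition

#### A.1.1 Proof of Lemma 2.1

For (i), Markov's inequality gives $\mathbb P\{\|T[f_m]-m\|>10R_n(m)\}\le1/100$. Suppose no $N$ works. Then along a subsequence there are $m_n$ and $g_n$ with $d(g_n,f_{m_n})\to0$ and

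$$\mathbb P\{\|T[g_n]-T[f_{m_n}]-T[\bar g_n-m_n]\|>R_n(m_n)\}>1/100.$$

Taking any $m_n$ and $g_n=f_{m_n}$ at the other indices contradicts stability.

For (ii), $\|T[f_m]-m\|=\operatorname{err}(f_m,m)$. The root mean square error of $(1-r_n)T$ is therefore $r_n\|m\|+O(\rho_n)$, which is of exact order $r_n$. Its departure from additivity in Definition 2.1 is at most $\operatorname{err}(g,m)+\operatorname{err}(f_m,m)=O_{\mathbb P}(\rho_n)=o_{\mathbb P}(r_n)$. □

### A.2 Section 3: stable estimators for general classes

#### A.2.1 Proof of Theorem 1

Negating every letter preserves $\nu$ and sends $u_w$ to $-u_w$. When $g=0$ it also preserves (3), so uniqueness gives $T[0]=0$.

For a bounded function $\theta$ on $\mathcal X$, define the population criterion

$$C_\theta(Q)=\tfrac14\|\theta-u_Q\|^2+\tfrac34\sum_wQ(w)\|\theta-u_w\|^2+\tau\,\mathrm{KL}(Q\|\nu).$$

Let $Q_\theta$ be its minimizer, $c(\theta)$ its minimum, and $S(\theta)=u_{Q_\theta}$.

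*Step 1: curvature.* Expanding the first square gives $C_\theta(Q)=\frac14\|u_Q-S(\theta)\|^2+\Lambda(Q)$, where $\Lambda(Q)=\sum_wQ(w)z_w+\tau\mathrm{KL}(Q\|\nu)$ for bounded numbers $z_w$. The first term is of second order along segments from $Q_\theta$, and $\Lambda$ is convex. Hence $Q_\theta$ also minimizes $\Lambda$. The Gibbs variational principle then gives

$$C_\theta(Q)-c(\theta)=\tfrac14\|u_Q-S(\theta)\|^2+\tau\,\mathrm{KL}(Q\|Q_\theta).\tag{4}$$

The criterion depends on $\theta$ only through $\|\theta\|^2-2\langle\theta,u_Q\rangle$. Adding (4) for $(\theta,Q_{\theta'})$ and $(\theta',Q_\theta)$ gives $\frac12\|S(\theta)-S(\theta')\|^2\le2\langle\theta-\theta',S(\theta)-S(\theta')\rangle$. Therefore

$$\|S(\theta)-S(\theta')\|\le4\|\theta-\theta'\|.\tag{5}$$

*Step 2: sampling error.* Let $|g|\le1$ and $\theta=\bar g$. Put

$$h_{ww'}=\tfrac14(g-u_w)(g-u_{w'})+\tfrac34(g-u_w)^2,\qquad Z_{ww'}=(\mathbb E-\mathbb E_n)h_{ww'}.$$

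Then $|h_{ww'}|\le25$. Write $Q^2Z=\sum_{w,w'}Q(w)Q(w')Z_{ww'}$. Up to a constant, (3) equals $C_\theta(Q)-Q^2Z$. Comparing $\hat Q$ with $Q_\theta$ and using (4),

$$\tfrac14\|T[g]-S(\theta)\|^2\le\hat Q^2Z-\tau\,\mathrm{KL}(\hat Q\|Q_\theta)-Q_\theta^2Z\le\tfrac\tau2\log Q_\theta^2e^{2Z/\tau}-Q_\theta^2Z.$$

The last step is the variational principle for product measures, whose divergence is $2\mathrm{KL}(\hat Q\|Q_\theta)$. The final term has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{2Z_{ww'}/\tau}\le\exp\{1250/(n\tau^2)\}$. By Jensen's inequality,

$$\mathbb E\|T[g]-S(\bar g)\|^2\le2500/(n\tau).\tag{6}$$

*Step 3: shifts.* Let $a$ be a letter, and suppose $\theta$ and $\theta'=\theta+a$ are both bounded by 2. Let $Q=Q_\theta$, and let $Q'$ be the law of $wa$ when $w\sim Q$. Then $\mathrm{KL}(Q'\|\nu)=\mathrm{KL}(Q\|\nu)+\log4M$.

Let $e_w=u_w+a-u_{wa}$ be the amount removed by clipping, and $e=\sum_wQ(w)e_w$. Then $u_w-\theta=u_{wa}-\theta'+e_w$. Wherever $e_w\ne0$ we have $u_{wa}=4\operatorname{sign}(e_w)$, and everywhere $|u_{Q'}-\theta'|\le6$. Consequently, pointwise,

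$$\begin{aligned}(u_w-\theta)^2&\ge(u_{wa}-\theta')^2+4|e_w|+e_w^2,\\(u_Q-\theta)^2&\ge(u_{Q'}-\theta')^2-12|e|+e^2.\end{aligned}$$

Average the first line over $Q$, apply Jensen's inequality, and combine the lines with weights $3/4$ and $1/4$. The terms in $|e|$ cancel, leaving

$$C_{\theta'}(Q')+\|e\|^2\le c(\theta)+\tau\log4M.$$

The same argument with the letter $-a$ gives $c(\theta)\le c(\theta')+\tau\log4M$. By (4),

$$\tfrac14\|u_{Q'}-S(\theta')\|^2+\|e\|^2\le2\tau\log4M.$$

Since $S(\theta)+a=u_{Q'}+e$, the triangle and Cauchy–Schwarz inequalities yield

$$\|S(\theta+a)-S(\theta)-a\|^2\le10\tau\log4M.\tag{7}$$

*Step 4: conclusion.* Let $b=\bar g-m$ and $a\in\mathcal G$. Then

$$\begin{aligned}\operatorname{err}(g,m)\le{}&\|T[g]-S(b+m)\|+\|T[b]-S(b)\|+\|S(b+m)-S(b+a)\|\\&+\|S(b+a)-S(b)-a\|+\|a-m\|.\end{aligned}$$

Apply (6) to the first two terms, (5) to the third and (7) to the fourth. The result follows because $1/(n\tau)=\tau\log4M=(\log(4M)/n)^{1/2}$ and $100+\sqrt{10}<104$. □

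### A.3 Section 4: lower bounds for stable estimators

Let $[y]$ denote $y$ clipped to $[-1/2,1/2]$. Given a hard family, $m_0\in\mathcal M$ and $\eta\in(0,1]$, define for $t\in[-1,1]^k$

$$\zeta_t=2\cdot1\{2U\le1+[\psi_t(X)]\}-1,\qquad g_t=f_{m_0}+\eta\zeta_t,\qquad A(t)=m_0+T\big[\eta[\psi_t]\big].\tag{8}$$

Then $\bar g_t=m_0+\eta[\psi_t]$, so $\operatorname{err}(g_t,m_0)=\|T[g_t]-A(t)\|$. Also $|g_t|\le K-1$, and $d(g_t,f_m)\le\eta+K\sqrt\eta$ whenever $\|m-m_0\|_\infty\le\eta$.

When $t$ is random, it is uniform on $[-1,1]^k$ and independent of the sample. Let $J$ be an independent, uniformly chosen block, and set

$$\sigma_j=\operatorname{sign}(t_j)1\{j\in J\},\qquad t'=t-\sigma.\tag{9}$$

Given $J$, the vector $t'$ is again uniform, and it agrees with $t$ outside $J$.

#### A.3.1 Proof of Theorem 2

Fix $m_0$ and $\eta$, and let $\mathcal N=\{m\in\mathcal M:\|m-m_0\|_\infty\le\eta\}$. Suppose every pattern satisfies $\eta\psi_\sigma\in\mathcal N-\mathcal N$. We first show that the following statement is false for all large $n$:

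$$\mathbb P\{\operatorname{err}(g_t,m)>\eta\rho_n/20\}\le1/50\quad\text{for every fixed }t\text{ and every }m\in\mathcal N.\tag{10}$$

Draw $(t,t')$ as in (9), and write $\eta\psi_\sigma=m-m'$ with $m,m'\in\mathcal N$ depending only on $\sigma$. By condition (c), with probability $1-o(1)$ neither $\psi_t$ nor $\psi_{t'}$ is clipped at a sample point. On that event $\bar g_t-m$ and $\bar g_{t'}-m'$ agree on the sample, so $T$ gives them the same fit. Hence

$$\|A(t)-A(t')-\eta\psi_\sigma\|\le\operatorname{err}(g_t,m_0)+\operatorname{err}(g_t,m)+\operatorname{err}(g_{t'},m')+\operatorname{err}(g_{t'},m_0).$$

Under (10), it follows that $\|A(t)-A(t')\|\ge\frac45\eta\rho_n$ with probability at least $0.92-o(1)$. This contradicts Lemma B.2.

*Part (i).* Take $N$ from Lemma 2.1(i), and a reciprocal integer $\eta$ with $\eta+K\sqrt\eta\le1/N$. For large $n$, the inequality $11\sup_mR_n(m)\le\eta\rho_n/20$ would imply (10). Hence $\sup_mR_n(m)>\eta\rho_n/220$ eventually.

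*Part (ii).* Let $\mathcal M^N$ be the set of $m\in\mathcal M$ such that $\mathbb P\{\operatorname{err}(g,m)>Nr_n\}\le1/50$ for all $n\ge N$ and all responses with $d(g,f_m)\le1/N$. By Lemma 2.1(i), these sets cover the complete metric space $\mathcal M$. The Baire category theorem gives $N$, $m_0$ and $\eta$ such that $\mathcal N$ lies in the closure of $\mathcal M^N$. Decrease $\eta$ so that $\eta+K\sqrt\eta<1/N$. By convexity, $\mathcal N$ contains $(1-\eta)m_0+\eta\mathcal M$, so $\eta\psi_\sigma\in\mathcal N-\mathcal N$.

It remains to pass to the closure. Fix $n\ge N$, $t$ and $m\in\mathcal N$. For $\tilde m\in\mathcal M^N$, put $e=\tilde m-m$ and

$$\tilde g=g_t+\operatorname{sign}(e(X))\,1\{U'\le|e(X)|\}.$$

This is a response with conditional mean $\bar g_t+e$, so its bias relative to $\tilde m$ is exactly $\bar g_t-m$. It agrees with $g_t$ on the sample except with probability at most $n\|e\|_\infty$. For small $\|e\|_\infty$,

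$$d(\tilde g,f_{\tilde m})\le\eta+K\sqrt\eta+(1+K)\|e\|_\infty^{1/2}\le1/N.$$

Therefore $\mathbb P\{\operatorname{err}(g_t,m)>Nr_n+\|e\|_\infty\}\le1/50+n\|e\|_\infty$. Letting $\tilde m\to m$ gives $\mathbb P\{\operatorname{err}(g_t,m)>Nr_n\}\le1/50$. Since (10) is false, $Nr_n>\eta\rho_n/20$ eventually. □

#### A.3.2 Proof of Corollary 2

Attainability follows from Corollary 1. For the lower bound, let $s=\lfloor\frac14\log_2M\rfloor$, $B=\lceil\sqrt{n/s}\rceil$ and $k=sB$. Let $\psi_j$ be $1/4$ times the indicator of $[(j-1)/k,j/k)$.

Then $\lambda^2=1/(16k)$, which gives (a). Condition (b) holds because $k=o(n/\log n)$, and (c) holds because $|\psi_t|\le1/4$. The size is $\rho_n=1/(4\sqrt B)\asymp(\log M/n)^{1/4}$.

Let $\mathcal M$ consist of $m_0=1/2$ and the functions $m_0+\psi_\sigma/l$, for all patterns $\sigma$ and positive integers $l\le n^{1/8}$. For large $n$,

$$|\mathcal M|\le1+n^{1/8}B2^s\le1+2n^{5/8}M^{1/4}\le M.$$

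Theorem 2(i) applies. □

#### A.3.3 Proof of Corollary 3

For the lower bound in (i), take

$$\lambda=(32\kappa^2sn\log n)^{-1/4},\qquad B=\lceil n\lambda^2\rceil,\qquad k=sB,\qquad\psi_j=\lambda\phi_j.$$

For large $n$ we have $k\le2sn\lambda^2=O(n^{2/3})$, so $k\le p$ and (a) and (b) hold. Moreover $\sum_j\psi_j(x)^2\le\kappa^2k\lambda^2\le1/(16\log n)$. Hoeffding's inequality gives $\mathbb P\{|\psi_t(x)|>1/2\}\le2n^{-2}$ for every $x$, which implies (c).

Since $s\lambda\to0$, the functions $\frac12+\eta\psi_\sigma$ eventually lie in the class and within $\eta$ of $\frac12$. Theorem 2(i) gives the lower bound $\lambda\sqrt s$. Taking $s=\lfloor n^{1/3}\rfloor$ gives the lower bound in (ii).

For attainability in (i), round the coefficients toward zero to multiples of $1/n$. This gives a dictionary of size at most $\{p(n+1)\}^s$, with approximation error at most $\sqrt s/n$.

In (ii), $m-\frac12$ is a convex combination of the functions $\pm\phi_j/(4\kappa)$. The average of $L$ independent draws from this combination has mean square error at most $1/L$ (Maurey's argument). There are at most $(2p)^L$ such averages. Add $\frac12$ to each to form the dictionary, and take $L=\lceil(n/\log n)^{1/3}\rceil$. In both cases, apply Theorem 1 and Lemma 2.1(ii). □

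#### A.3.4 Proof of Corollary 4

Let $s=1$, $B=k=\lceil\sqrt n\rceil$, $I_j=[(j-1)/k,j/k)$ and $\psi_j=\frac141_{I_j}$. This is a hard family with $\rho_n\asymp n^{-1/4}$. Each $\pm\eta\psi_j$ is the difference of two single jumps of height $\eta/4$. The two parts of Theorem 2 give the two lower bounds.

For attainability, take $T[g]=k\sum_j\mathbb E_n[g1_{I_j}(X)]1_{I_j}$. By linearity, $\operatorname{err}(g,m)=\|T[g-\bar g+m]-m\|$. The input $g-\bar g+m$ is bounded and has regression function $m$. The variance is thus $O(k/n)$, and the squared bias is at most $1/k$ by monotonicity. Apply Lemma 2.1(ii). □

### A.4 Section 5: stability and adaptation

#### A.4.1 Proof of Theorem 3

Let $R_n(m)\le Cr_n$ on the Hölder ball for large $n$. Take $N$ from Lemma 2.1(i) applied to $\{m_0\}$, and set $\eta=1/N$.

Choose a nonzero smooth function $\chi$ supported inside the unit cube. Scale it so that $q^{-\beta}\sum_jt_j\chi(qx-j)$ lies in $\Sigma^\beta$ for all positive integers $q$ and all $|t_j|\le1$, where $j$ ranges over $\{0,\dots,q-1\}^p$. For a large constant $L$, put

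$$q=\lfloor(Lr_n)^{-1/\beta}\rfloor,\qquad\psi_j(x)=\eta^{-1}q^{-\beta}\chi(qx-j).$$

Then $\lambda^2=\eta^{-2}q^{-2\beta-p}\|\chi\|^2$. The conditions on $r_n$ give $n\lambda^2\gtrsim1$ and $n\lambda^2=o(q^p)$. Let $B=\lceil n\lambda^2\rceil$ and $s=\lfloor q^p/B\rfloor$, and retain $k=sB\ge q^p/2$ of the functions.

Their supports are disjoint, their heights tend to zero, and $k=O(n^{p/(2\beta+p)})$. They therefore form a hard family, and no clipping occurs for large $n$. Furthermore,

$$\rho_n^2\asymp k/n\asymp r_n^{-p/\beta}/n,\qquad\eta\rho_n\ge L\|\chi\|r_n/\sqrt{2B}.\tag{11}$$

Let $m_t=m_0+\eta\psi_t$ and $e(t)=A(t)-m_t$. Then

$$\|e(t)\|\le\operatorname{err}(f_{m_t},m_0)+\|T[f_{m_t}]-m_t\|.$$

We have $d(f_{m_t},f_{m_0})\to0$ uniformly in $t$. Lemma 2.1(i) and Markov's inequality thus give $\|e(t)\|\le21Cr_n$ with probability at least $0.97$.

Let $P_J$ be the orthogonal projection onto the span of block $J$. Since $J$ is independent of $t$ and the sample, Bessel's and Markov's inequalities give $\|P_Je(t)\|\le10\|e(t)\|/\sqrt B$ with probability at least $0.99$. Both statements also hold for $t'$, since $(t',J)$ has the same law as $(t,J)$. Hence, with probability at least $0.92$,

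$$\|A(t)-A(t')\|\ge\|\eta\psi_\sigma+P_Je(t)-P_Je(t')\|\ge\eta\rho_n-420Cr_n/\sqrt B.$$

By (11), this is at least $\eta\rho_n/2$ when $L$ is large enough. Lemma B.2 then supplies, for each large $n$, a fixed $t$ with $\mathbb P\{\operatorname{err}(g_t,m_0)>\eta\rho_n/20\}>1/50$. Since $d(g_t,f_{m_0})=1/N$, Lemma 2.1(i) forces $11R_n(m_0)>\eta\rho_n/20$. The result follows from (11). □

## B Auxiliary Lemmas

The first lemma shows that a quantity which can be recovered from noisy data cannot move much when one block of the parameter changes. It requires no continuity or moment conditions. For $\varrho>0$, write $\ell(u)=1-\exp(-\|u\|^2/\varrho^2)$.

**Lemma B.1.** *Let $(t,J,t')$ be as in (9), and let $v_1,\dots,v_n\in\mathbb R^k$ satisfy $\sum_iv_iv_i^\top\preceq2BI$. Given $t$, let $\zeta=(\zeta_1,\dots,\zeta_n)$ be independent signs with means $[v_i^\top t]$. For all measurable maps $A$ and $G$ into a separable Hilbert space,*

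$$\mathbb E\,\ell(A(t)-A(t'))\le10\,\mathbb E\,\ell(G(\zeta)-A(t)).$$

*Proof.* The Gaussian kernel is positive definite on Hilbert space (Schoenberg, 1938). There is therefore a map $\Phi$ into a real Hilbert space with $\|\Phi(u)-\Phi(u')\|^2=2\ell(u-u')$. Put $F(t)=\Phi(A(t))$, $\Gamma=\Phi(G(\zeta))$ and $\gamma(t)=\mathbb E[\Gamma\mid t]$. Then

$$2\,\mathbb E\,\ell(G(\zeta)-A(t))=a^2+b^2,\qquad a^2=\mathbb E\|F(t)-\gamma(t)\|^2,\quad b^2=\mathbb E\|\Gamma-\gamma(t)\|^2.$$

The function $\gamma$ is Lipschitz with finite-dimensional range. Write $y_i(t)=[v_i^\top t]$. For almost every $t$, the Fisher information of $\zeta$ is

$$\sum_i\frac{\nabla y_i\nabla y_i^\top}{1-y_i^2}\preceq\tfrac43\sum_iv_iv_i^\top\preceq\tfrac83BI.$$

Applying the Cramér–Rao inequality to each coordinate of $\Gamma$ and summing gives $\mathbb E\sum_j\|\partial_j\gamma(t)\|^2\le\frac83Bb^2$.

The uniform distribution on a cube of side two has Poincaré constant $4/\pi^2$. Applying this within block $J$, and averaging over the $B$ blocks,

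$$\mathbb E\big\|\gamma(t)-\mathbb E[\gamma(t)\mid J,t_{-J}]\big\|^2\le\frac4{\pi^2B}\,\mathbb E\sum_j\|\partial_j\gamma(t)\|^2\le\tfrac32b^2.$$

The same bound holds for $t'$, with the same conditional expectation. Hence $\mathbb E\|\gamma(t)-\gamma(t')\|^2\le6b^2$. By the triangle and Cauchy–Schwarz inequalities,

$$2\,\mathbb E\,\ell(A(t)-A(t'))=\mathbb E\|F(t)-F(t')\|^2\le(2a+\sqrt6\,b)^2\le10(a^2+b^2).\qquad\square$$

**Lemma B.2.** *Fix a hard family and use the notation of (8) and (9). For all large $n$, if $\mathbb P\{\operatorname{err}(g_t,m_0)>\eta\rho_n/20\}\le1/50$ for every fixed $t$, then*

$$\mathbb P\{\|A(t)-A(t')\|\ge\eta\rho_n/2\}\le1/2.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $k\times k$ matrices each have norm at most $R$, and their expected sum has norm $\mu$, then their sum has norm at least $2\mu$ with probability at most $k(e/4)^{\mu/R}$.

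Apply this to the matrices $v_iv_i^\top$, where $v_i=(\psi_j(X_i))_{j\le k}$. Here $\mu=n\lambda^2$ and $R=O(k\lambda^2)$. By (a) and (b), $\sum_iv_iv_i^\top\preceq2BI$ with probability $1-o(1)$.

Condition on $(X_i,W_i)_{i\le n}$ in this event. Then $A(t)$ is a function of $t$ alone, and $T[g_t]$ is a function of the signs $\zeta_t(V_i)$ alone. Apply Lemma B.1 with $\varrho=\eta\rho_n/2$ and remove the conditioning. Since $\ell(u)\le\min\{1,\|u\|^2/\varrho^2\}$,

$$(1-e^{-1})\,\mathbb P\{\|A(t)-A(t')\|\ge\varrho\}\le10\big(\tfrac1{50}+\tfrac1{100}\big)+o(1).$$

The claim follows because $0.3/(1-e^{-1})<1/2$. □
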